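# Optimal Dimension-Free Rates for Smooth Monotone Variational Inequalities by Partial Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider monotone variational inequalities over a compact convex set of diameter $D$, and determine, up to constant factors, the best error bound valid in all dimensions and all norms. If the Jacobian has a concave modulus of continuity $\omega$, the Newton instance of partial linearization reduces the gap to $O(D^2\omega(D/N))$ in $N$ iterations. We prove that no method using local information at feasible points can guarantee more, even with randomization, exact line searches and derivatives of all orders. The hard instances grow with $N$: they are posed on simplices of exponential dimension, or on polytopes of polynomial dimension. For Lipschitz Jacobians the optimal dimension-free rate is thus $1/N$, and this remains true for convex-concave saddle point problems. For maps that are only Lipschitz, there is no dimension-free rate. Counting evaluations only, we also obtain matching bounds for every higher order of smoothness.

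**Key Words.** Variational inequalities, partial linearization, Newton's method, gap functions, oracle complexity.

## 1. Introduction

Our aim is to find the best convergence rate that can be guaranteed for smooth monotone variational inequalities when nothing is assumed about the dimension or the shape of the feasible set. We consider

$$\text{(VI)}\qquad \text{find } x^*\in X \text{ such that } F(x^*)^{\mathrm T}(x-x^*)\ge0,\quad\forall x\in X,$$

where $X\subset\Re^n$ is nonempty, compact and convex, and $F$ is monotone on $X$. Errors are measured by the primal and dual gap functions

$$G(x)=\max_{y\in X}F(x)^{\mathrm T}(x-y),\qquad H(x)=\max_{y\in X}F(y)^{\mathrm T}(x-y).\tag{1}$$

By monotonicity, $0\le H\le G$ on $X$. We prove upper bounds for $G$ and lower bounds for $H$, so the results hold for both.

Let $\|\cdot\|$ be any norm, with dual norm $\|\cdot\|_*$, in which $X$ has diameter at most $D$. The norm of $\nabla^kF(x)$ is the maximum of $\|\nabla^kF(x)[\xi^1,\dots,\xi^k]\|_*$ over unit vectors $\xi^i$. A *modulus* is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$; we allow $\omega(0)>0$. Every modulus satisfies

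$$\omega(\lambda t)\le\lambda\,\omega(t),\qquad\lambda\ge1.\tag{2}$$

For $q\ge1$, let $\mathcal M_q(\omega)$ consist of the maps that are monotone on $X$, are $q$ times continuously differentiable near $X$, and satisfy

$$\|\nabla^qF(x)-\nabla^qF(y)\|\le\omega(\|x-y\|),\qquad\forall x,y\in X.\tag{3}$$

Patriksson (Ref. 1) asks for a study of convergence rates within the class of partial linearization methods. He also proposes to accelerate such methods on asymmetric variational inequalities by line searches on a merit function. When $F$ is a gradient, rates free of the dimension and the norm are known. The Frank-Wolfe method has the rate $1/N$ for Lipschitz gradients, which is optimal up to a logarithm (Guzmán and Nemirovski, Ref. 2). Doikov and Nesterov (Refs. 3 and 4) obtain $1/N^2$ for Lipschitz Hessians, and corresponding rates of higher order.

For general monotone maps, the rates known to us rely on a Euclidean norm or on a strongly convex distance-generating function. This applies to the first order method of Nemirovski (Ref. 5), to the higher order methods of Refs. 6-8, and to the recent methods of Jiang and Yoon (Ref. 9). The resulting constants depend on the geometry. With the usual choices, they involve $\log n$ for a simplex and $n$ for a box.

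We show that the best guarantee on $\mathcal M_q(\omega)$ after $N$ rounds of local information, uniformly over all dimensions, norms and feasible sets, is

$$D^{q+1}N^{1-q}\,\omega(D/N),\tag{4}$$

up to factors depending only on $q$. For $q=1$, it is attained by the damped Newton method of Marcotte and Dussault (Ref. 10), which needs no knowledge of $\omega$ or of the norm. The upper bound, in Section 2, is elementary. The main contribution is the lower bound of Sections 3 and 4.

## 2. The Partial Linearization Algorithm

Let $\Phi(x,y)\in\Re^n$ be continuous in $x$. It takes the place of the gradient $\nabla_xf(x,y)$ of the auxiliary function in Ref. 1; see also Ref. 11. In iteration $l$, the map $F$ is replaced by

$$F^{(l)}(x)=\Phi(x,x^{(l)})+F(x^{(l)})-\Phi(x^{(l)},x^{(l)}),\tag{5}$$

and we solve

$$\text{(VI-SUB}^{(l)})\qquad\text{find }\bar x^{(l)}\in X\text{ such that }F^{(l)}(\bar x^{(l)})^{\mathrm T}(x-\bar x^{(l)})\ge0,\quad\forall x\in X.$$

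[A variational inequality with a continuous map on a nonempty compact convex set has a solution; see Ref. 12, Corollary 2.2.5. Any solution may be used.] With $d^{(l)}=\bar x^{(l)}-x^{(l)}$, the next point is $x^{(l+1)}=x^{(l)}+\alpha_ld^{(l)}$, where $\alpha_l\in[0,1]$. We write $G_l=G(x^{(l)})$.

Marcotte and Dussault (Ref. 10) show that the Newton direction is a descent direction for $G$, and deduce global convergence. The first theorem is a finite-step form of their observation, valid for every $\Phi$.

**Theorem 2.1** Let $F$ be continuous and monotone on $X$. For $\alpha\in(0,1]$, put
$$e(\alpha)=F(x^{(l)}+\alpha d^{(l)})-(1-\alpha)F(x^{(l)})-\alpha F^{(l)}(\bar x^{(l)}).$$
Then
$$G(x^{(l)}+\alpha d^{(l)})\le(1-\alpha)G_l+D\|e(\alpha)\|_*.\tag{6}$$

**Proof** Drop the index $l$, and write $x^+=x+\alpha d$ and $r=F^{(l)}(\bar x)$. For $y\in X$ we have $x^+-y=(\bar x-y)-(1-\alpha)d$. Monotonicity gives $F(x^+)^{\mathrm T}d\ge F(x)^{\mathrm T}d$. Hence

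$$\begin{aligned}F(x^+)^{\mathrm T}(x^+-y)&\le[(1-\alpha)F(x)+\alpha r+e(\alpha)]^{\mathrm T}(\bar x-y)-(1-\alpha)F(x)^{\mathrm T}d\\&=(1-\alpha)F(x)^{\mathrm T}(x-y)+\alpha r^{\mathrm T}(\bar x-y)+e(\alpha)^{\mathrm T}(\bar x-y).\end{aligned}$$

The middle term is nonpositive, since $\bar x$ solves the subproblem. Maximizing over $y$ gives (6). □

Now let $\Phi(x,y)=B(y)x$, where

$$\|\nabla F(x)-B(y)\|\le\omega(\|x-y\|),\qquad\forall x,y\in X.\tag{7}$$

For $F\in\mathcal M_1(\omega)$, this holds for Newton's method, $B=\nabla F$, whose subproblems are affine and monotone.

**Theorem 2.2** Let $F$ be monotone and continuously differentiable, and let (7) hold for a modulus $\omega$. Suppose that $\alpha_l=2/(l+2)$, or that $\alpha_l$ gives a value of $G$ no larger than this step does, as an exact line search on $G$ would. Then

$$G_N\le4D^2\omega(D/N),\qquad N\ge1.$$

**Proof** We have $e(\alpha)=\alpha\int_0^1[\nabla F(x^{(l)}+t\alpha d^{(l)})-B(x^{(l)})]d^{(l)}dt$. By (6) and (7),

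$$G(x^{(l)}+\alpha d^{(l)})\le(1-\alpha)G_l+\alpha D^2\omega(\alpha D).\tag{8}$$

For later use, we solve the more general recursion

$$G_{l+1}\le(1-\gamma_l)G_l+E\gamma_l^q\,\omega(\gamma_lD),\qquad\gamma_l=\frac{q+1}{l+q+1}.\tag{9}$$

For $l<N$ we have $\gamma_l\ge1/N$, so (2) gives $\omega(\gamma_lD)\le N\gamma_l\,\omega(D/N)$. Let $S_l=l(l+1)\cdots(l+q)$. Then $S_{l+1}(1-\gamma_l)=S_l$ and $S_{l+1}\gamma_l^{q+1}\le(q+1)^{q+1}$. Thus

$$S_{l+1}G_{l+1}\le S_lG_l+(q+1)^{q+1}EN\omega(D/N).$$

Summing over $l<N$, and using $S_0=0$ and $S_N\ge N^{q+1}$, we obtain

$$G_N\le(q+1)^{q+1}EN^{1-q}\omega(D/N).\tag{10}$$

By (8), the theorem is the case $q=1$, $E=D^2$. □

The same rate holds for an Armijo rule. Given $\varepsilon\in(0,1)$ and $\beta>1$, let $\alpha_l$ be the first of the numbers $\alpha=1,\beta^{-1},\beta^{-2},\dots$ for which

$$G(x^{(l)}+\alpha d^{(l)})\le(1-\varepsilon\alpha)G_l.\tag{11}$$

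[If $G_l=0$, the point $x^{(l)}$ is kept from then on.]

**Theorem 2.3** Let $F$ be monotone and continuously differentiable, and let (7) hold for a modulus with $\omega(t)\to0$ as $t\to0$. Then the rule (11) is well defined, and

$$G_N\le\frac{\beta}{\varepsilon(1-\varepsilon)}D^2\omega(D/N),\qquad N\ge1.$$

**Proof** Put $\Omega(\alpha)=D^2\omega(\alpha D)/(1-\varepsilon)$. By (8), a trial step $\alpha$ is accepted whenever $\Omega(\alpha)\le G_l$, so the search is finite.

If the first unit step is accepted, then $G_1\le\Omega(1)$ by (8). If it is rejected, then $G_1\le G_0<\Omega(1)$. In both cases, (2) gives $G_1\le\Lambda$, where $\Lambda=\beta N\Omega(1/N)$.

We may assume that $G_N>\Omega(1/N)$, since otherwise the claim holds. We show that $\alpha_l\ge G_l/\Lambda$ for $1\le l<N$. This is clear if $\alpha_l=1$. Otherwise the step $\beta\alpha_l$ was rejected, so $\Omega(\beta\alpha_l)>G_l>\Omega(1/N)$. Then $\beta\alpha_l>1/N$, and (2) yields $G_l<\Omega(\beta\alpha_l)\le\Lambda\alpha_l$.

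It now follows from (11) that $1/G_{l+1}\ge1/G_l+\varepsilon/\Lambda$. Hence $1/G_N\ge N\varepsilon/\Lambda$, which is the claim. □

To exploit more smoothness, let the auxiliary map depend on the iteration:

$$\Phi_l(x,y)=\sum_{k=1}^q\frac{\alpha_l^{k-1}}{k!}\nabla^kF(y)[x-y]^k,\qquad\alpha_l=\frac{q+1}{l+q+1}.\tag{12}$$

**Theorem 2.4** If $F\in\mathcal M_q(\omega)$, then the algorithm defined by (12) satisfies

$$G_N\le\frac{(q+1)^{q+1}}{q!}D^{q+1}N^{1-q}\omega(D/N),\qquad N\ge1.$$

**Proof** The vector $e(\alpha_l)$ is the remainder at $x^{(l+1)}$ of the Taylor expansion of order $q$ of $F$ around $x^{(l)}$. By (3), $\|e(\alpha_l)\|_*\le(\alpha_lD)^q\omega(\alpha_lD)/q!$. Hence (6) gives (9) with $E=D^{q+1}/q!$, and (10) applies. □

For $q\ge2$, the subproblems need not be monotone. Theorem 2.4 then bounds the number of evaluations of $F$ and its derivatives, but not the arithmetic work.

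## 3. A Lower Bound for All Local Methods

We use a generous form of the local oracle model of Nemirovsky and Yudin (Ref. 13). A *local method* with $N$ rounds and width $P$ knows $X$, the norm and the class of maps. In each round, it names at most $P$ points of $X$. It then receives the germ of $F$ along their convex hull, that is, all information shared by the maps that coincide with $F$ in some neighbourhood of this hull. After $N$ rounds, it outputs a point of $X$. Its computations are unrestricted, and it may be randomized.

One round therefore provides derivatives of all orders, and with $P\ge2$ it also provides an exact line search. In particular, $N$ iterations of Newton's method, with any of the steplength rules above, take at most $N+1$ rounds.

**Theorem 3.1** For every $q\ge1$ there is a constant $c_q>0$ with the following property. Let $N,P\ge1$, and let $\omega$ be a modulus. There are a norm on some $\Re^n$ and a polytope $X$ in its unit ball such that every local method with $N$ rounds and width $P$, applied to some $F\in\mathcal M_q(\omega)$, outputs with probability at least $3/4$ a point $x$ with

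$$H(x)\ge c_qN^{1-q}\omega(1/N).$$

The map $F$ is infinitely differentiable and monotone on $\Re^n$, and $\|\nabla^qF\|\le\omega(1/N)$ everywhere. Either of the following may be arranged:

(a) $X$ is the unit simplex, the norm is $\|\cdot\|_1$, and $n=[1024P(N+1)^2]^{N+1}$;

(b) $n\le CN^5\log(2PN)$, where $C$ is an absolute constant.

For a general diameter $D$, apply the theorem to the modulus $(D/2)^q\omega(Dt/2)$ and dilate $X$ by the factor $D/2$. Together with Theorem 2.4, this proves that (4) is the optimal order.

The proof makes the solution of (VI) amount to guessing a secret word, of which one letter is disclosed in each round. Concealing the later links of a chain in a flat zone is a standard device in lower bounds; see, e.g., Woodworth and Srebro (Ref. 14). Here it must be done so that the map stays monotone, the gap stays of the order of the Lipschitz constant, and the derivative bounds do not accumulate along the chain. We achieve this with a smoothed form of Lindley's recursion for a queue (Ref. 15).

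### 3.1. A Monotone Queueing Map

Fix a nonnegative $\theta\in C^\infty(\Re)$ with $\theta(\tau)=0$ for $\tau\le1$ and $\theta(\tau)=\tau$ for $\tau\ge2$. For $h>0$, let

$$\psi(r)=\int_0^r\left(1-e^{-\theta(\tau/h)}\right)d\tau.$$

All derivatives of $\theta$ of positive order are bounded, and $\int_0^\infty e^{-\theta}\le3$. Therefore,

$$\psi(r)=0\ \text{ for }r\le h,\qquad0\le\psi'\le1,\qquad\psi(r)\ge r-3h,\tag{13}$$

$$|\psi^{(k)}|\le\kappa_kh^{1-k}(1-\psi'),\qquad k\ge2,\tag{14}$$

where $\kappa_k$ depends only on $k$. For a given length $t$, define $f:\Re^t\to\Re^t$ by the backward recursion

$$f_{t+1}=0,\qquad f_j(z)=\psi\big(z_j+f_{j+1}(z)\big),\quad j=t,\dots,1.\tag{15}$$

**Lemma 3.1**

(i) The map $f$ is monotone on $\Re^t$.

(ii) $f(0)=0$, $\ \|f(z)-f(z')\|_\infty\le\|z-z'\|_1$, and $f_j(z)\ge\sum_{i\ge j}z_i-3ht$.

(iii) For each $k\ge1$ there is a constant $C_k$, independent of $t$ and $h$, such that
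$$|\nabla^kf_j(z)[\xi^1,\dots,\xi^k]|\le C_kh^{1-k}\|\xi^1\|_1\cdots\|\xi^k\|_1.$$

**Proof** Let $\delta_j=f_j(z)-f_j(z')$ and $\xi=z-z'$. By (13), $\delta_j=p_j(\xi_j+\delta_{j+1})$ for some $p_j\in[0,1]$. Hence $\delta_j(\xi_j+\delta_{j+1})\ge\delta_j^2$. Since $\delta_{t+1}=0$,

$$\sum_{j=1}^t\delta_j\xi_j\ge\sum_{j=1}^t(\delta_j^2-\delta_j\delta_{j+1})=\tfrac12\delta_1^2+\tfrac12\sum_{j=1}^t(\delta_j-\delta_{j+1})^2\ge0.$$

This is (i). We also have $|\delta_j|\le|\xi_j|+|\delta_{j+1}|$ and $f_j\ge z_j+f_{j+1}-3h$, which give (ii).

For (iii), put $r_j=z_j+f_{j+1}$, and measure multilinear forms with respect to $\|\cdot\|_1$. Backward induction gives

$$|\nabla f_j[\xi]|\le|\nabla r_j[\xi]|\le\sum_{i\ge j}|\xi_i|.$$

So the claim holds for $k=1$, with $C_1=1$, for both $f_j$ and $r_j$.

Let $k\ge2$, and assume the claim for $f_j$ and $r_j$ at all lower orders. Note that $\nabla^kr_j=\nabla^kf_{j+1}$. The chain rule writes $\nabla^kf_j$ as a sum over the partitions of $\{1,\dots,k\}$. The partition with one block contributes $\psi'(r_j)\nabla^kf_{j+1}$. By (14), a partition with $i\ge2$ blocks, of sizes $k_1,\dots,k_i$, contributes a form of norm at most

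$$\kappa_ih^{1-i}(1-\psi'(r_j))\prod_{b=1}^iC_{k_b}h^{1-k_b}=\kappa_iC_{k_1}\cdots C_{k_i}\,h^{1-k}(1-\psi'(r_j)).$$

Let $C_k$ be the sum of the constants $\kappa_iC_{k_1}\cdots C_{k_i}$ over these partitions. Then

$$\|\nabla^kf_j\|\le\psi'(r_j)\|\nabla^kf_{j+1}\|+(1-\psi'(r_j))\,C_kh^{1-k}.$$

The right-hand side is a convex combination. Backward induction from $f_{t+1}=0$ gives $\|\nabla^kf_j\|\le C_kh^{1-k}$ for all $j$, and hence the same bound for $r_j$. □

### 3.2. The Feasible Set and the Hard Maps

Put

$$K=N+1,\qquad h=\frac1{64K},\qquad\eta=\frac h4,\qquad m=1024PK^2.$$

A *word* is a string of at most $K$ letters from $\{1,\dots,m\}$. It is *full* if it has $K$ letters. We write $v\preceq w$ if $v$ is a prefix of $w$, and $w|j$ for the prefix of $w$ of length $j$.

We need vectors $a_w$, one for each full word, that span $\Re^n$, and vectors $b_v$, one for each nonempty word, such that

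$$\left|b_v^{\mathrm T}a_w-\mathbf 1_{\{v\preceq w\}}\right|\le\eta.\tag{16}$$

In case (a), let $n=m^K$, let the $a_w$ be the coordinate vectors, and let $b_v=\sum_{w\succeq v}a_w$. The error in (16) is then zero.

In case (b), draw the $b_v$ independently and uniformly from $\{\pm n^{-1/2}\}^n$, and put $a_w=\sum_{j=1}^Kb_{w|j}$. By Hoeffding's inequality, for $v\ne v'$, the probability that $|b_v^{\mathrm T}b_{v'}|>\eta/K$ is at most $2\exp(-n\eta^2/(2K^2))$. There are at most $2m^K$ words. So some outcome satisfies (16) as soon as

$$n>4K^2\eta^{-2}\log(2m^K),$$

which is compatible with the bound in (b). We then replace $\Re^n$ by the span of the $a_w$, and the $b_v$ by their orthogonal projections onto it.

In both cases, let $X=\operatorname{conv}\{a_w\}$, and use the norm with unit ball $\operatorname{conv}\{\pm a_w\}$. For each $x\in X$, fix a representation of $x$ as a convex combination of the $a_w$, using the trivial one when $x=a_w$. Let $\mu_x(v)$ be the total weight that it gives to the full words with prefix $v$. By (16), $|b_v^{\mathrm T}x-\mu_x(v)|\le\eta$. We call $v$ *heavy* for $x$ if $\mu_x(v)>h/4$.

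Given a word $s$ of length $t\ge1$, define

$$u_0(x)=1,\qquad u_j(x)=b_{s|j}^{\mathrm T}x,\qquad z_j(x)=u_{j-1}(x)-u_j(x),\quad1\le j\le t.\tag{17}$$

Let $A$ be the linear part of the affine map $z$. With $f$ as in (15), set

$$F_s(x)=A^{\mathrm T}f(z(x)).$$

This map is monotone on $\Re^n$, by Lemma 3.1(i).

For $x\in X$, put $\zeta_j(x)=\mu_x(s|(j-1))-\mu_x(s|j)\ge0$. This is the weight of the words that first differ from $s$ in position $j$. We have

$$|z_j(x)-\zeta_j(x)|\le2\eta,\qquad\|z(x)-\zeta(x)\|_1\le2K\eta=1/128.\tag{18}$$

In particular, $\|Aa_w\|_1=\|z(a_w)-z(0)\|_1\le3$, so that $\|A\xi\|_1\le3\|\xi\|$ for all $\xi$. Lemma 3.1(iii) then gives

$$\|\nabla^kF_s(x)\|\le3^{k+1}C_kh^{1-k},\qquad k\ge1,\ x\in\Re^n.\tag{19}$$

**Lemma 3.2** Let $s$ be a full word.

(i) If $s|t$ is heavy for no point of a finite set $Q\subset X$, then $F_s=F_{s|t}$ in a neighbourhood of $\operatorname{conv}Q$.

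(ii) If $s$ is not heavy for $x\in X$, then the dual gap of $F_s$ satisfies $H(x)\ge1/12$.

**Proof** (i) For $x\in Q$ and $j>t$, (18) gives $z_j(x)\le h/4+2\eta<h$. Since $z_j$ is affine, $z_j<h$ in a neighbourhood of $\operatorname{conv}Q$. There, (13) and (15) give $f_K=\dots=f_{t+1}=0$. The remaining components obey the recursion that defines $F_{s|t}$.

(ii) Let $\zeta=\zeta(x)$ and $\sigma=\sum_j\zeta_j$, so that $1-h/4\le\sigma\le1$. Take $y=(x+a_s)/2$. Since $\zeta(a_s)=0$, (18) yields

$$\|z(y)-\zeta/2\|_1\le1/128,\qquad\|z(x)-z(a_s)-\zeta\|_1\le2/128.$$

By Lemma 3.1(ii), $\|f(z(y))\|_\infty\le1$, and

$$2F_s(y)^{\mathrm T}(x-y)=f(z(y))^{\mathrm T}(z(x)-z(a_s))\ge f(\zeta/2)^{\mathrm T}\zeta-3/128.$$

The last inequality of Lemma 3.1(ii) gives

$$f(\zeta/2)^{\mathrm T}\zeta\ge\tfrac12\sum_{j\le i}\zeta_j\zeta_i-3hK\ge\sigma^2/4-3/64.$$

Hence $2H(x)\ge\sigma^2/4-9/128\ge1/6$. □

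### 3.3. The Guessing Argument

The next lemma is stated for any notion of heaviness, since it is used again in Section 4.

**Lemma 3.3** Let $K=N+1$. Suppose that a map $F_v$ is given for each nonempty word $v$, and a set of heavy words for each $x\in X$, so that Lemma 3.2(i) holds. Suppose also that, for each $x$, every word has at most $J$ heavy one-letter extensions, and that $m\ge4JPK$. Then, for every local method with $N$ rounds and width $P$, there is a full word $s$ such that, with probability at least $3/4$, $s$ is not heavy for the output of the method on $F_s$.

**Proof** First let the method be deterministic, and let $s$ be a uniformly random full word. Consider the simulated run in which round $t$ is answered with the germ of $F_{s|t}$. [Where the method is not defined on these answers, let it name a fixed point of $X$.] Let $Q_t$ be the set named in round $t$, and let $Q_K$ consist of the output.

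The set $Q_t$ depends only on $s|(t-1)$. Given this prefix, at most $JP$ of the $m$ possible next letters make $s|t$ heavy for a point of $Q_t$. Thus, with probability at least $1-JPK/m\ge3/4$, there is no $t\le K$ for which $s|t$ is heavy for a point of $Q_t$.

On this event, Lemma 3.2(i) and induction on $t$ show that the simulated run is the true run on $F_s$. Moreover, $s$ is not heavy for its output.

For a randomized method, this holds for each value of the random seed. Averaging over the seed, and then selecting one of the finitely many words $s$, completes the proof. □

**Proof of Theorem 3.1** By (19) for $k=q$ and $k=q+1$, there is a constant $\Gamma_q$ such that $\|\nabla^qF_s\|\le\Gamma_qh^{1-q}$ and

$$\|\nabla^qF_s(x)-\nabla^qF_s(y)\|\le\Gamma_qh^{1-q}\min\{1,\|x-y\|/h\}.$$

By concavity and monotonicity, $\omega(r)\ge\omega(h)\min\{1,r/h\}$. Put $\lambda=h^{q-1}\omega(h)/\Gamma_q$. Then $\lambda F_s\in\mathcal M_q(\omega)$, and $\|\nabla^q(\lambda F_s)\|\le\omega(h)\le\omega(1/N)$.

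The weights of the one-letter extensions of a word sum to at most one. So at most $J=4/h=256K$ of them are heavy, and $m=4JPK$. Apply Lemma 3.3 to the maps $\lambda F_v$, and then Lemma 3.2(ii). For some $s$, the output on $\lambda F_s$ satisfies $H(x)\ge\lambda/12$ with probability at least $3/4$. Finally, $h\ge1/(128N)$, so (2) gives

$$\lambda\ge128^{-q}\,\Gamma_q^{-1}N^{1-q}\omega(1/N).\qquad\square$$

## 4. Saddle Point Problems

A function $L(x,y)$ that is convex in $x$ and concave in $y$ defines the monotone map $F=(\nabla_xL,-\nabla_yL)$. Such maps have more structure than those of Section 3. We show that, when $\nabla^qF$ is Lipschitz, this structure does not improve the rate.

The construction starts from a polynomial chain $\sum_ju_jz_j^p$. Polynomial chains are the usual source of higher order lower bounds in the Euclidean norm (see Ref. 8). To our recollection this one has served that purpose too, and we do not claim it as new. We place it on the simplices of Section 3, and conceal its links by cutoffs at geometrically spaced scales.

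**Theorem 4.1** For every $q\ge1$ there is a constant $c_q'>0$ with the following property. Let $N,P\ge1$ and $M>0$. There is a unit simplex $\Delta$ such that, on $X=\Delta\times\Delta$ with the norm $\|\cdot\|_1$, every local method with $N$ rounds and width $P$ has, with probability at least $3/4$, an output with

$$H\ge c_q'MN^{-q}$$

for some map $F=(\nabla_xL,-\nabla_yL)$. Here $L$ is infinitely differentiable and convex-concave on $X$, and $\nabla^qF$ is $M$-Lipschitz on $X$.

**Proof** Let $p=q+1\ge2$ and $K=N+1$. The number $h\in(0,1]$ will be chosen below, depending only on $p$ and $K$. Put

$$h_j=3^{j-K}h,\qquad m=\lceil16PK/h_1\rceil.$$

Let $\Delta$, $a_w$ and $b_v$ be as in case (a), for this $m$. Fix $\chi\in C^\infty(\Re)$ with $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $(-2,2)$. Let $\Theta(u,z)=u\chi(u)\,z^p\chi(z)$, and let $\kappa$ bound its second partial derivatives. For a word $s$ of length $t$, with the notation (17), define

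$$L_s(x,y)=\sum_{j=1}^t\left[u_j(y)z_j(x)^p-h_j^{p+1}\Theta\!\left(\frac{u_j(y)}{h_j},\frac{z_j(x)}{h_j}\right)\right]+2\kappa h^{p-1}\sum_v\left[(b_v^{\mathrm T}x)^2-(b_v^{\mathrm T}y)^2\right].$$

The last sum runs over all nonempty words, and does not depend on $s$. Let $F_s$ be the corresponding map. On $X$ we have $z_j(x)\ge0$ and $1\ge u_1(y)\ge\dots\ge u_t(y)\ge0$.

*Convexity and concavity.* The terms $u_jz_j^p$ are convex in $x$ and linear in $y$ on $X$. The second derivative of the cutoff terms in an $x$-direction $\xi$ is, in absolute value, at most

$$\kappa h^{p-1}\sum_j(A\xi)_j^2\le4\kappa h^{p-1}\sum_j(b_{s|j}^{\mathrm T}\xi)^2.$$

In a $y$-direction $\xi$, it is at most $\kappa h^{p-1}\sum_j(b_{s|j}^{\mathrm T}\xi)^2$. The quadratic terms dominate both. So $L_s$ is convex-concave on $X$.

*Smoothness.* We bound the derivative of $L_s$ of order $p+1\ge3$ on $X$, in unit directions. The quadratic terms do not contribute. The partial derivatives of order $p+1$ of the $j$th bracket, with respect to $(u_j,z_j)$, are bounded by a constant depending only on $p$. Also, $|b_v^{\mathrm T}\xi|\le\|\xi\|_1$ and $\|A\xi\|_1\le3\|\xi\|_1$. Hence the terms with at least one differentiation in $z_j$ have a sum over $j$ bounded in terms of $p$ alone.

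The term with all differentiations in $u_j$ vanishes unless $1<u_j(y)/h_j<2$. These ratios decrease by a factor of at least $3$ from one index to the next, so this occurs for at most one $j$. Thus $\nabla^qF_s$ is Lipschitz on $X$, with a constant $\Gamma_q'$ depending only on $q$.

*Concealment.* Call $v$ heavy for $(x,y)$ if $b_v^{\mathrm T}(x+y)>h_1/2$. A word has at most $J=4/h_1$ heavy one-letter extensions, and $m\ge4JPK$.

Let $s$ be full, and suppose that $s|t$ is heavy for no point of $Q$. For $j>t$, both $u_j(y)$ and $z_j(x)$ lie in $[0,h_1/2]$ on $\operatorname{conv}Q$. The $j$th bracket therefore vanishes near $\operatorname{conv}Q$, and $F_s=F_{s|t}$ there. So Lemma 3.3 applies.

*The gap.* Suppose that the full word $s$ is not heavy for $(x,y)$. Then $\sum_jz_j(x)\ge1/2$. Use the test point $(x',y')=((x+a_s)/2,\,a_s)$ in the definition of $H$. At this point, $z_j(x')=z_j(x)/2$ and $u_j(y')=1$. The terms $u_jz_j^p$ contribute

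$$\sum_j\left(\frac{z_j(x)}2\right)^p\big(p+1-u_j(y)\big)\ge2\cdot4^{-p}K^{1-p},$$

by convexity of the $p$th power.

The cutoff terms contribute $O(Kh^p)$ in absolute value. The quadratic terms contribute $O(Kh^{p-1})$, since $\sum_vb_v^{\mathrm T}x'=\sum_vb_v^{\mathrm T}y'=K$. The implied constants depend only on $p$. We may therefore choose $h$ so small that $H(x,y)\ge4^{-p}K^{1-p}$.

Applying Lemma 3.3 to the maps $(M/\Gamma_q')F_v$ completes the proof. □

## 5. Interpretations and Some Instances

If $F=\nabla T$ with $T$ convex, then $H(x)\le T(x)-\min_XT$. The bounds of Refs. 2-4 can therefore be compared directly with (4). In the table, $M$ is the relevant Lipschitz or Hölder constant.

| Assumption | Gradient maps (known upper bound) | Monotone maps (optimal order) |
|---|---|---|
| $F$ Lipschitz | $MD^2/N$ | $MD^2$ |
| $\nabla F$ Hölder, exponent $\nu$ | $MD^{2+\nu}/N^{1+\nu}$ | $MD^{2+\nu}/N^{\nu}$ |
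| $\nabla F$ Lipschitz | $MD^3/N^2$ | $MD^3/N$ |
| $\nabla^qF$ Lipschitz | $MD^{q+2}/N^{q+1}$ | $MD^{q+2}/N^q$ |

In every row, asymmetry costs a full power of $N$.

For the first row, take $q=1$ and $\omega\equiv M$ in Theorem 3.1, so that the hard map is $M$-Lipschitz. The matching upper bound is (6) with $\Phi=0$ and $\alpha=1$. Hence no local method has a dimension-free rate for Lipschitz monotone maps. This includes Frank-Wolfe and projection methods, with any steplengths.

On the simplex, the method of Ref. 5 gives $H=O(M\log n/N)$ for such maps. An exponential dimension is therefore unavoidable in Theorem 3.1(a). Conversely, that theorem with $P=1$ shows that no local method can replace the factor $\log n$ by one of order $o(\log n/\log\log n)$.

The Newton iteration involves neither the norm nor $\omega$. Theorems 2.2 and 2.3 thus hold for a single run with all valid pairs of norm and modulus at once. By Theorem 3.1, regularization, averaging, momentum and other steplength rules can improve this uniform guarantee by a constant factor only.

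### 5.1. Nondifferentiable Terms

As in Ref. 1, a nondifferentiable term may be kept in the subproblem. Let $g:\Re^n\to\Re$ be convex. Add $g(x)-g(x^*)$ to the left-hand side of (VI), add $g(x)-g(\bar x^{(l)})$ to that of the subproblem, and put

$$G(x)=\max_{y\in X}\{F(x)^{\mathrm T}(x-y)+g(x)-g(y)\}.$$

The subproblem is solvable, by Brouwer's theorem applied to its proximal fixed point form. In the proof of Theorem 2.1, add the inequality

$$g(x^+)-g(y)\le(1-\alpha)[g(x)-g(y)]+\alpha[g(\bar x)-g(y)].$$

Then (6) follows as before, and Theorems 2.2-2.4 hold with the same constants.

## 6. Discussion

We have determined the dimension-free oracle complexity of smooth monotone variational inequalities in arbitrary norms, for every order $q\ge1$ and every concave modulus. For the questions raised in Ref. 1, the outcome is that partial linearization attains the best rate of any local method in this setting. For $q=1$, Newton's method with a line search on the gap function already does so.

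The lower bounds concern guarantees that are uniform over feasible sets and dimensions, and methods that evaluate $F$ locally on $X$. They do not exclude faster rates on particular sets, and faster rates are known on Euclidean balls (Refs. 6-9).

Three questions remain open here. We do not know the optimal rate on boxes in the maximum norm. We do not know the least dimension in which Theorem 3.1 holds. Finally, for $q\ge2$, we do not know whether the rate (4) can be attained with subproblems that are efficiently solvable.
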